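# Local energy statistics in disordered systems: how many levels obey the local REM conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local REM conjecture has been proved for a bounded number of energy levels. We determine how many levels obey it in total variation. We treat Ising models with $N$ spins and $M$ independent couplings with finite variance and a mildly regular density, including $p$-spin and short range spin glasses. The normalised energy satisfies $E=0$ or $1/N\le|E|\le N^\alpha$, with $\alpha<1/2$. For every $\theta<1$, the distances from $E$ to the $\lfloor\theta M\rfloor$ nearest levels are asymptotically the first points of a Poisson process, up to one random scale factor. For $M+1$ levels their law is singular. If, moreover, the couplings are symmetric with finite fourth moment and $E^4=o(M)$, we compute the asymptotic total variation distance for $K\le\theta M$ levels under the conjectured deterministic scaling. When $E^2$ stays away from $1$, this distance vanishes if and only if $K(1+E^4)=o(M)$.

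## 1. Introduction.

Bauke and Mertens [BaMe] conjectured that, on the scale of its level spacing, the spectrum of a disordered spin system looks like that of the random energy model (REM), whose levels are independent. Consider the normalised Hamiltonian
$$
Y_N(\sigma)=M^{-1/2}\sum_{A\in\mathcal A_N}J_A\sigma_A,\qquad \sigma_A=\prod_{x\in A}\sigma_x,\quad \sigma\in\{-1,1\}^N, \tag{1.1}
$$
with $M=|\mathcal A_N|$ independent couplings. Let $\Sigma_N$ be the configuration space modulo symmetries, and let $D_1\le D_2\le\cdots$ be the ordered values of $|Y_N(\sigma)-E_N|$, $\sigma\in\Sigma_N$. For centred couplings of unit variance, the conjecture says that the numbers $D_k/\delta_N$, where
$$
\delta_N=\sqrt{\pi/2}\;e^{E_N^2/2}\,|\Sigma_N|^{-1}, \tag{1.2}
$$
behave like the points $\Gamma_1<\Gamma_2<\cdots$ of a standard Poisson process on $\mathbb R_+$.

For number partitioning this was proved in [BCP, BCMN1]. Bovier and Kurkova [BK1] gave an abstract theorem and applied it to $p$-spin and short range spin glasses. They allowed $E_N=cN^\alpha$ for Gaussian couplings, and left growing energies open for other couplings. Borgs, Chayes, Mertens and Nair [BCMN2] found the thresholds $E_N=o(N^{1/4})$ for number partitioning with exponential moments, and $E_N=o(N^{1/2})$ for the Gaussian Sherrington–Kirkpatrick (SK) model. Other models and higher energies appear in [BK2, BK3, Ku], randomly thinned spectra in [BGK, CF], and the density of states on exponentially small intervals in [DoS].

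To our knowledge, the Poisson limit theorems in this literature concern a bounded number of levels. Yet Bauke, Franz and Mertens [BFM] already asked how large the neighbourhood of uncorrelated levels is. Poisson approximation for a growing number of points has been studied in the related setting of random lattices [Ki, Kl].

We answer this question in total variation, that is, against all statistical tests on $(D_1,\dots,D_K)$. Our results hold for the models of Section 3.1, which include all the examples of [BK1]. We assume that the couplings have finite variance and a density that is Hölder continuous in $L^1$, and that $E_N=0$ or $1/N\le|E_N|\le N^\alpha$ with $\alpha<1/2$. Fix $\theta<1$.

1. For $K\le\theta M$, the vector $(D_1,\dots,D_K)$ is within distance $o(1)$ of an independent random multiple of $(\Gamma_1,\dots,\Gamma_K)$. For $K>M$ its law is singular (Theorem 2.2). To leading order, there are thus as many Poissonian levels as couplings, for example $N^2/2$ in the SK model.

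2. Suppose also that the couplings are i.i.d. and symmetric, with variance one and finite fourth moment, and that $E_N^4=o(M)$. Then, uniformly in $K\le\theta M$,
$$
d_{TV}\big((D_k/\delta_N)_{k\le K},(\Gamma_k)_{k\le K}\big)=\Psi\Big(\frac{\operatorname{Var}(J_A^2)\,(E_N^2-1)^2K}{4M}\Big)+o(1), \tag{1.3}
$$
where $\Psi(t)$ is the total variation distance between the centred normal laws of variances $1$ and $1+t$ (Theorem 3.2).

For fixed $K$, (1.3) settles the non-Gaussian problem of [BK1] for symmetric couplings with four moments. We do not treat energies beyond $N^\alpha$, $\alpha<1/2$, nor the window $K\le M$, $K/M\to1$.

The proof uses moments of polylogarithmic order to bound the Fisher information of the joint law of the spacings. It borrows several ideas. Adding a small Gaussian component to the disorder is familiar from random matrix theory [EPRSY]. Combining Fisher information with a Poincaré inequality is in the spirit of [JB], and we compute the score as in the Malliavin calculus. Controlling a Gram matrix by adding one vector at a time follows [SV], and Section 3 uses the high temperature expansion of [ALR].

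Section 2 contains a criterion for Poisson approximation in total variation and the abstract theorem. Section 3 verifies its hypotheses for spin glasses and proves (1.3).

## 2. Abstract theorems.

Throughout, $c,C$ are positive constants that do not depend on $N$ or on the number $m$ of blocks below. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. We write $\varphi_s$ for the centred normal density of variance $s^2$, and $\varphi=\varphi_1$.

We begin with the criterion. Let $\nu$ be the law of $K$ independent standard exponential variables $\xi_1,\dots,\xi_K$. Given $m$, split $\{1,\dots,K\}$ into consecutive blocks $I_1,\dots,I_m$ whose sizes $\ell_j$ differ by at most one. Put $z_j=\ell_j^{-1/2}\sum_{k\in I_j}(\xi_k-1)$.

**Theorem 2.1.** *Let $K\to\infty$, and let $F=F_K\ge0$ be compactly supported Lipschitz functions on $[0,\infty)^K$ with $\int F^2d\nu\le1$. Suppose that, for every fixed $m$:*

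*(a) $\sum_k\int(\partial_kF)^2d\nu\le C$ for large $K$;*

*(b) $\sum_j\ell_j^{-1}\sum_{k,k'\in I_j}\int(\partial_kF-\partial_{k'}F)^2d\nu\le C/m$ for large $K$;*

*(c) the image of $F^2\nu$ under $z$ converges weakly to the standard Gaussian measure $\gamma_m$ on $\mathbb R^m$.*

*Then $\int|F^2-1|\,d\nu\to0$.*

**Proof.** Under $\nu$ write $\xi_k=s_jy_k$ for $k\in I_j$, where $s_j$ is the block sum. The vectors $(y_k)_{k\in I_j}$ are uniform on standard simplices, and are independent of each other and of $z$. By Barthe and Wolff [BW], the uniform law on $\{y\in\mathbb R_+^\ell:\sum y_k=1\}$ satisfies
$$
\operatorname{Var}f\le C\ell^{-2}\,\mathbb E|\nabla f|^2,
$$
where $C$ is universal and $|\nabla f|^2=(2\ell)^{-1}\sum_{k,k'}(\partial_kf-\partial_{k'}f)^2$ is the squared tangential gradient.

Fix $m$ and a cube $Q=[-R,R]^m$, and put $G(z)=\nu(F\mid z)$. On $\{z\in Q\}$ we have $s_j\le2\ell_j$ for large $K$. Tensorisation and (b) give $\int_{z\in Q}(F-G)^2d\nu\le C/m$. Hence
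$$
\int_{z\in Q}|F^2-G^2|\,d\nu\le Cm^{-1/2}. \tag{2.1}
$$

Next, $\partial G/\partial z_j=\sqrt{\ell_j}\,\nu(\sum_{k\in I_j}y_k\partial_kF\mid z)$ and $\nu(\sum_{k\in I_j}y_k^2)\le2/\ell_j$. By Cauchy–Schwarz and (a), $\int|\nabla G|^2d\nu\le C$. The density of $z$ under $\nu$ converges uniformly on $Q$ to that of $\gamma_m$, so $G$ is bounded in $H^1(Q)$.

By Rellich's theorem, every subsequence has a further subsequence along which $G\to G_\infty$ in $L^2(Q)$. Test (c) against continuous functions supported in $Q$ and bounded by one. With (2.1), this gives $\int_Q|G_\infty^2-1|\,d\gamma_m\le Cm^{-1/2}$. Therefore
$$
\limsup\int|F^2-1|\,d\nu\le Cm^{-1/2}+2\gamma_m(Q^c).
$$
The constant does not depend on $R$. Let $R\to\infty$ and then $m\to\infty$. ∎

We now describe the abstract setting. Let $\Sigma_N$ be a set of $n$ elements, with uniform law $\mathbb P_\sigma$ and average $\mathbb E_\sigma$. Let $u_\sigma\in\{\pm M^{-1/2}\}^M$, $\sigma\in\Sigma_N$, be distinct vectors. For a random vector $J=(J_A)_{A\le M}$, put
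$$
Y_N(\sigma)=\langle J,u_\sigma\rangle,\qquad b_N(\sigma,\tau)=\langle u_\sigma,u_\tau\rangle .
$$
Define $D_k$ as in the introduction. We often drop the index $N$.

**Assumptions A.**

*(i) We have $cN\le M\le N^C$ and $\mathbb E_\sigma u_\sigma u_\sigma^T=I/M$. For every symmetric matrix $Q$ with $\|Q\|\le1$ and every $t>0$,*
$$
\mathbb P_\sigma\big(|\langle u_\sigma,Qu_\sigma\rangle-M^{-1}\operatorname{tr}Q|>t\big)\le2e^{-cNt^2}. \tag{2.2}
$$

*(ii) The $J_A$ are independent, with laws in a finite set that does not depend on $N$. Each law has finite variance and a density $f$ with $\int|f(x+t)-f(x)|\,dx\le C|t|^a$, for some $a\in(0,1]$.*

*(iii) We have $|E_N|\le N^\alpha$ for a fixed $\alpha\in(0,1/2)$. Either $|E_N|\ge1/N$, or $u_\sigma\ne-u_\tau$ for all $\sigma,\tau$.*

Fix $\gamma\in(\alpha+\frac12,1)$ and set
$$
\epsilon=e^{-N^\gamma},\qquad \eta=(1-\gamma)/5,\qquad \rho=\mathbb E_\sigma\,\varphi_\epsilon(Y_N(\sigma)-E_N). \tag{2.3}
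$$

**Theorem 2.2.** *Under Assumptions A, let $\theta\in(0,1)$, and let the Poisson points $\Gamma_k$ be independent of $J$. Then*
$$
\max_{K\le\theta M}\ d_{TV}\Big((D_k)_{k\le K},\ \Big(\frac{\Gamma_k}{2n\rho}\Big)_{k\le K}\Big)\longrightarrow0. \tag{2.4}
$$
*With probability tending to one, the configurations of the $\lfloor\theta M\rfloor$ nearest levels have linearly independent vectors $u_\sigma$ and satisfy $|b_N|\le N^{-\eta}$ pairwise. For $K>M$, the law of $(D_k)_{k\le K}$ is singular with respect to Lebesgue measure.*

**Remark.**

(i) The factor $\rho$ cancels in ratios. For $K\le\theta M$, the vector $(D_k/D_K)_{k<K}$ is therefore within $o(1)$ of an ordered sample of $K-1$ uniform variables on $[0,1]$.

(ii) Assumption A(ii) holds for the couplings in the examples of [BK1]. If the characteristic function is $O(1/|s|)$, Plancherel's identity gives $\|f(\cdot+t)-f\|_2^2\le C|t|$. Truncation at $|x|=|t|^{-1/5}$ then gives $a=2/5$.

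(iii) Unlike the abstract theorem of [BK1], Theorem 2.2 assumes neither a local limit theorem nor a bound on the number of degenerate tuples. It uses the linear structure of $Y_N$ instead.

We first record three consequences of the assumptions. Taking $Q=u_\tau u_\tau^T$ in (2.2) gives, for large $N$,
$$
\mathbb P_\sigma(|b(\sigma,\tau)|>t)\le2e^{-cNt^4},\qquad t\ge N^{-1/4}. \tag{2.5}
$$
In particular $n\ge e^{cN}$.

The characteristic function of each $J_A$ has modulus at most $e^{-c\min(s^2,1)}$. Also, $u_\sigma$ and $u_\tau$ differ in at least $M/4$ coordinates unless $b(\sigma,\tau)>1/2$. Expanding the square, we obtain, for every deterministic $f$ with $|f|\le1$,
$$
\mathbb E\big|\mathbb E_\sigma f(\sigma)e^{itY(\sigma)}\big|^2\le Ce^{-c\min(t^2,N)}. \tag{2.6}
$$

Finally, let $h$ be a standard Gaussian vector in $\mathbb R^M$, independent of $J$. By A(ii),
$$
d_{TV}(J,J+th)\le CMt^a. \tag{2.7}
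$$

The proof of the theorem rests on three propositions. Fix $\gamma_0\in(\alpha+\frac12,\gamma)$.

**Proposition 2.3.** *With probability tending to one, $\rho\ge e^{-N^{\gamma_0}}$.*

**Proof.** Put $\psi(t)=\mathbb E_\sigma e^{itY(\sigma)}$ and $g(z)=(2\pi)^{-1}\int_{|t|\le\sqrt N}e^{-itz}\psi(t)\,dt$. For all $x\in\mathbb R$ and $\lambda\in[1,2]$, Fourier inversion gives
$$
|\mathbb E_\sigma\varphi_{\lambda\epsilon}(Y(\sigma)-x)-g(x)|\le C\epsilon^2N^{3/2}+\int_{|t|>\sqrt N}|\psi(t)|e^{-\epsilon^2t^2/2}dt\le\epsilon. \tag{2.8}
$$
The last inequality holds with probability tending to one, by (2.6). Passing to subsequences, we may assume that $E$ is bounded or that $|E|\ge1$.

*Bounded $E$.* Let $\bar Y(\sigma)=\mathbb EY(\sigma)$ and $v^2=\operatorname{Var}Y(\sigma)\in[c,C]$. By A(i), $\mathbb E_\sigma\bar Y^2\le C$ and $\mathbb E_\sigma\mathbb E_\tau\operatorname{cov}(Y(\sigma),Y(\tau))^2\le C/M$. Expand the finitely many characteristic functions to second order. For fixed $t$, this shows that $\mathbb Ee^{itY(\sigma)}$ and $\mathbb Ee^{it(Y(\sigma)-Y(\tau))}$ differ from their Gaussian counterparts by $o(1)$, uniformly in $\sigma,\tau$. Hence
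$$
\psi(t)-e^{-v^2t^2/2}\,\mathbb E_\sigma e^{it\bar Y}\to0\quad\text{in }L^2.
$$
By (2.6) and dominated convergence, $g(E)-\mathbb E_\sigma\varphi_v(E-\bar Y)\to0$ in $L^1$. Jensen's inequality gives $\mathbb E_\sigma\varphi_v(E-\bar Y)\ge c$, and (2.8) concludes this case.

*The case $|E|\ge1$.* We use Cartan's estimate [Le, Lecture 11]. If $f$ is entire, $|f(0)|=1$ and $\delta>0$ is small, then
$$
\ln|f(z)|\ge-\ln(C/\delta)\,\ln\max_{|\zeta|\le2eR}|f(\zeta)|
$$
on $\{|z|\le R\}$, outside discs whose radii sum to at most $\delta R$.

With probability tending to one, $\mathbb E_\sigma Y^2=|J|^2/M\le C$. Then (2.8) gives a point $|x_0|\le C$ with $g(x_0)\ge c$. Also $|g(z)|\le\sqrt Ne^{\sqrt N|\operatorname{Im}z|}$. Apply Cartan's estimate to $g(x_0+\cdot)/g(x_0)$, with $R=3N^\alpha$ and $\delta=e^{-\ln^2N}$. We get
$$
|g(x)|\ge\exp(-CN^{\alpha+1/2}\ln^2N)\ge2e^{-N^{\gamma_0}}
$$
on $[-2N^\alpha,2N^\alpha]$, outside a set of negligible length.

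Let $\lambda$ be uniform on $[1,1+N^{-C_0}]$ and independent of $J$. With probability tending to one, $\lambda E$ avoids the exceptional set. The value of $\rho$ for the couplings $J/\lambda$ is $\lambda\,\mathbb E_\sigma\varphi_{\lambda\epsilon}(Y-\lambda E)$, and by (2.8) it is then at least $e^{-N^{\gamma_0}}$.

It remains to compare $J/\lambda$ with $J$. For fixed $\lambda$ and $x\in\mathbb R$, the distance between $x+th_1$ and $(x+th_1)/\lambda$ is at most $C(\lambda-1)(1+|x|/t)$. Using (2.7) with $t=\sqrt{\lambda-1}$, we find $d_{TV}(J,J/\lambda)\le CM(\lambda-1)^{a/2}$. This tends to zero if $C_0$ is large. ∎

By (2.7), it suffices to study the levels of $J+\epsilon h$. We condition on $J$, write $\mathbb P_h,\mathbb E_h$ for the conditional law and expectation, and put
$$
X_\sigma=2n\rho\,(\langle J+\epsilon h,u_\sigma\rangle-E),\qquad \mu(\sigma)=\frac{\varphi_\epsilon(Y(\sigma)-E)}{n\rho}.
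$$
Both $\rho$ and the probability measure $\mu$ depend on $J$ only. If $\rho\ge e^{-N^{\gamma_0}}$, then $\mu\le\epsilon^{-2}\mathbb P_\sigma$.

We compare $\Xi=\{(\sigma,X_\sigma):|X_\sigma|\le M\}$ with the Poisson process of intensity $\mu\otimes dx/2$ on $\Sigma_N\times[-M,M]$. Expectation for the latter is written $\mathbb E^*$. Let $k_0=\lceil\ln^{10}N\rceil$. An *elementary statistic* is a sum
$$
T=\sum f(\sigma^1,\dots,\sigma^k)\,g(x_1,\dots,x_k)
$$
over $k$-tuples of distinct points $(\sigma^i,x_i)$. Here $k\le k_0$, the function $g$ is measurable with $|g|\le1$, and $f$ is a product of at most $k_0$ of the signs $\sqrt M\,u_{\sigma^i}(A)$.

**Proposition 2.4.** *There are sets $\Omega_N$ with $\mathbb P(J\in\Omega_N)\to1$ such that, uniformly for $J\in\Omega_N$:*

*(i) $\rho\ge e^{-N^{\gamma_0}}$;*

*(ii) the $\mathbb P_h$-probability that $\Xi$ contains two points with $|b(\sigma,\tau)|>N^{-\eta}$ is negligible;*

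*(iii) $|\mathbb E_hT-\mathbb E^*T|\le\sqrt\epsilon$ for every elementary statistic $T$.*

**Proof.** We may assume (i), by Proposition 2.3. Call a tuple *separated* if $|b(\sigma^i,\sigma^j)|\le N^{-\eta}$ for all $i\ne j$. We first discard the other tuples.

The Gram determinant of $r$ linearly independent vectors $u_\sigma$ is at least $M^{-r}$. So they all occur in $\Xi$ with probability at most
$$
\big(M^{3/2}/(n\rho\epsilon)\big)^r\le(n\epsilon^2)^{-r}.
$$
An $r$-dimensional subspace contains at most $2^r$ of the $u_\sigma$, because it projects injectively onto some $r$ coordinates. Choosing a basis within each tuple, we obtain
$$
\mathbb E_h|\Xi|^k\le\sum_r\binom kr2^{rk}\epsilon^{-2r}\le\epsilon^{-3k},\qquad k\le2k_0. \tag{2.9}
$$

Two opposite vectors can occur in $\Xi$ only if $|E|\le M/(2n\rho)<1/N$, which A(iii) excludes. Any two points of $\Xi$ therefore have independent vectors. By (2.5), the probability in (ii) is at most $2\epsilon^{-4}e^{-cN^{\gamma+\eta}}$. This proves (ii).

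By Cauchy–Schwarz and (2.9), non-separated tuples contribute at most $e^{-cN^{\gamma+\eta}}$ to $\mathbb E_hT$. The same holds for $\mathbb E^*T$, by (2.5) and $\mu\le\epsilon^{-2}\mathbb P_\sigma$.

The Gram matrix $B$ of a separated tuple satisfies $\|B-I\|\le1/2$. The contribution of these tuples to $\mathbb E_hT$ is the integral of $g(x)$ over $[-M,M]^k$ against
$$
(4\pi\rho)^{-k}\int_{\mathbb R^k}\mathbb E_\sigma^{\otimes k}\Big[1_{\rm sep}\,f\,e^{i\sum_jt_j(Y(\sigma^j)-E-x_j/(2n\rho))}\,e^{-\epsilon^2\langle t,Bt\rangle/2}\Big]dt. \tag{2.10}
$$
For $\mathbb E^*T$ the same formula holds, with $x=0$ and $B=I$ in (2.10). Setting $x=0$ changes (2.10) by at most $\epsilon^{-Ck}/n\le e^{-cN}$. It remains to bound
$$
\int_{\mathbb R^k}\Big|\mathbb E_\sigma^{\otimes k}\Big[1_{\rm sep}\,f\,e^{i\sum_jt_jY(\sigma^j)}\big(e^{-\epsilon^2\langle t,Bt\rangle/2}-e^{-\epsilon^2|t|^2/2}\big)\Big]\Big|\,dt .
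$$

The cube $\|t\|_\infty\le\sqrt N$ contributes at most $(2\sqrt N)^kkN\epsilon^2$. Outside it, choose $j$ with $|t_j|>\sqrt N$, fix the other configurations, and apply (2.6) to the average over $\sigma^j$. The integrand then has expectation at most $Ce^{-cN}e^{-\epsilon^2|t|^2/4}$.

There are at most $k_0(1+k_0M)^{k_0}$ pairs $(k,f)$. By Markov's inequality, with probability tending to one, the outer integral is at most $\epsilon^2$ for all of them. Let $\Omega_N$ be the set where this and (i) hold. Since $(CMN/\rho)^{k_0}=\epsilon^{-o(1)}$, (iii) follows. ∎

**Proposition 2.5.** *Let $\theta'<1$ and let $\mu\le\epsilon^{-2}\mathbb P_\sigma$ be a probability measure. There is an orthogonal projection $P$ such that the vectors $v_\sigma=Pu_\sigma$ satisfy $\mu(vv^T)\le2I/M$ and have the following property. Let $B$ be the Gram matrix of $L\le\theta'M$ independent samples of $v_\sigma$ under $\mu$. Then $\|B\|\le\ln^{10}N$ outside an event of probability at most $\exp(-\frac12\ln^{10}N)$. Outside an event of negligible probability, $B$ is invertible and*
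$$
\operatorname{tr}B^{-1}\le CM,\qquad\|B^{-1}\|\le C\ln^2N.
$$
*These bounds are uniform in $\mu$ and $L$.*

**Proof.** By (2.2), for each symmetric $Q$,
$$
|\langle u_\sigma,Qu_\sigma\rangle-M^{-1}\operatorname{tr}Q|\le\|Q\|\ln^{-3}N \tag{2.11}
$$
outside a set of negligible $\mu$-measure. Let $I-P$ be the spectral projection of $\mu(uu^T)$ on $(2/M,\infty)$, and let $r$ be its rank. Averaging (2.11) with $Q=I-P$ gives $2r/M\le r/M+o(1)$. Thus $r=o(M)$.

We use an inequality of Tropp. Let $R_j$ be adapted symmetric matrices of size at most $M$, with $0\le R_j\le I$. Then $\ln\mathbb E_{j-1}e^{R_j}\le2\mathbb E_{j-1}R_j$, so $\operatorname{tr}\exp\sum_{j\le k}(R_j-2\mathbb E_{j-1}R_j)$ is a positive supermartingale [Tr, Lemma 2.1]. By the maximal inequality, with probability at least $1-Me^{-t}$,
$$
\sum_{j\le k}R_j\le2\sum_{j\le k}\mathbb E_{j-1}R_j+tI\qquad\text{for all }k. \tag{2.12}
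$$
Denote the samples by $v_1,\dots,v_L$. Taking $R_j=v_jv_j^T$ proves the bound on $\|B\|$.

Given the other samples, the squared distance from $v_i$ to their span is $\langle u,Qu\rangle$, where $Q$ is a projection of rank at least $M-r-L$. By (2.11), all these squared distances exceed $(1-\theta')/2$, outside a negligible event.

Let $H_j$ be the inverse Gram matrix of $v_1,\dots,v_j$, padded with zeros to size $L$. Its non-zero diagonal entries are inverse squared distances, so $\operatorname{tr}H_j\le C_1M$ for all $j$.

Let $V$ have columns $v_i$ and put $g_j=H_{j-1}V^Tv_j$, with $g_j=0$ if $H_{j-1}$ is undefined. With $e_j$ the $j$th basis vector, block inversion gives
$$
H_j=H_{j-1}+\frac{(e_j-g_j)(e_j-g_j)^T}{\operatorname{dist}(v_j,\operatorname{span}_{i<j}v_i)^2}.
$$
Hence $H_k\le C(I+\sum_{j\le k}g_jg_j^T)$. Moreover, $\mathbb E_{j-1}g_jg_j^T\le2H_{j-1}/M$.

The matrix $VH_{j-1}^2V^T$ depends only on $v_1,\dots,v_{j-1}$ and has the same non-zero eigenvalues as $H_{j-1}$. So (2.11) gives
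$$
|g_j|^2\le C_1+\|H_{j-1}\|\ln^{-3}N
$$
for all $j$, outside a negligible event.

Apply (2.12) with $t=\ln^2N$ and $R_j=(C_1+1)^{-1}g_jg_j^T\,1\{|g_j|^2\le C_1+1\}$. As long as $\|H_j\|\le\ln^3N$ for all $j<k$, the truncation is inactive, and
$$
\|H_k\|\le C\ln^2N+\frac CM\sum_{j<k}\|H_j\|.
$$
Gronwall's inequality gives $\|H_k\|\le C'\ln^2N$. For large $N$ this closes the induction on $k$. ∎

**Proof of Theorem 2.2.** Each $D_k$ equals $\pm(\langle J,u_\sigma\rangle-E)$ for some $\sigma$. So $(D_k)_{k\le K}$ lies in a finite union of affine subspaces of dimension at most $M$. This proves singularity for $K>M$.

For the other claims it suffices to take $K=\lfloor\theta M\rfloor$. Fix any sequence of couplings $J\in\Omega_N$. We will apply Theorem 2.1 to the spacings of the numbers $|X_\sigma|$.

*Step 1: a random cut-off.* Choose an even $C^2$ function $w_0:\mathbb R\to[0,1]$ that equals one near $[-\theta,\theta]$, vanishes outside $[-1,1]$, and satisfies
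$$
|w_0'|\le C\,(w_0(1-w_0))^{3/4}. \tag{2.13}
$$
It suffices that $w_0$ reach the values $0$ and $1$ with contact of order four. Put $w(x)=w_0(x/M)$ and fix $\theta'\in(\int_0^1w_0,1)$. Take $P$ and $v_\sigma$ from Proposition 2.5.

In both point processes, mark each point $(\sigma,x)$ independently as *retained* with probability $w(x)$, and as *discarded* otherwise. From now on $\mathbb E_h$ and $\mathbb E^*$ include the marks.

Let $S$ be the list of retained configurations, and $L=|S|$. Write their positions as $\varsigma_ix_i$, with $\varsigma_i=\pm1$ and $0<x_1<\dots<x_L$; ties have probability zero. Let $V$ have the corresponding vectors $v_\sigma$ as columns, and put $B=V^TV$.

Let $d=\lceil\ln^8N\rceil$. Consider sums, over tuples of at most $2d+4$ points with repetitions allowed, of products of:

- a function of the positions and marks, bounded by one;
- at most $2d$ scalar products $\langle v_\sigma,v_\tau\rangle$;
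- at most four factors, each equal to $|w'/w|$ at a retained point or to $|w'/(1-w)|$ at a discarded point.

Call $T$ *tame* if it is a linear combination of such sums, with coefficients of total modulus $e^{O(\ln^9N)}$.

Expand the scalar products in coordinates, split the sums according to coincidences of points, and average over the marks. By (2.13), the averaged singular factors are bounded. The result is a combination of elementary statistics with coefficients of total modulus $e^{O(\ln^9N)}$. By Proposition 2.4,
$$
\mathbb E_hT-\mathbb E^*T\ \text{ is negligible for tame }T. \tag{2.14}
$$

In particular, consider the counts $\mathcal N(t)=\#\{\sigma:|X_\sigma|\le t\}$, $t\le M$. Their mixed moments of any fixed order are those of a standard Poisson process, up to negligible errors. Let $\mathcal E$ be the event that, for all $k\le K$, the $k$th smallest $|X_\sigma|$ is within $M^{3/4}$ of $k$. Markov's inequality with high moments and a union bound show that $\mathbb P_h(\mathcal E^c)$ is negligible. On $\mathcal E$, the first $K$ points are retained, and $w'$ vanishes at them.

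By the method of moments, the counts also obey the multivariate central limit theorem of the Poisson process. On $\mathcal E$, for $k\le K$, we have $x_k\le t$ if and only if $\mathcal N(t)\ge k$. Put $\xi_k=x_k-x_{k-1}$, with $x_0=0$. It follows that the normalised block sums of $(\xi_k)_{k\le K}$ satisfy
$$
(z_1,\dots,z_m)\Rightarrow\gamma_m\qquad\text{for every fixed }m. \tag{2.15}
$$

*Step 2: inverting the Gram matrix.* Let $\lambda_-=(C\ln^2N)^{-1}$ and $\lambda_+=\ln^{10}N$ be the spectral bounds of Proposition 2.5. With $\mathsf T_d$ the Chebyshev polynomial, put
$$
r(x)=\mathsf T_d\Big(\frac{\lambda_++\lambda_--2x}{\lambda_+-\lambda_-}\Big)\Big/\mathsf T_d\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big),\qquad q(x)=\frac{1-r(x)}x .
$$
On $[\lambda_-,\lambda_+]$ we have $|r|\le2e^{-2d\sqrt{\lambda_-/\lambda_+}}\le e^{-c\ln^2N}$. Since $r(0)=1$ and all zeros of $r$ lie in $[\lambda_-,\lambda_+]$, we also have:

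- $1-dx/\lambda_-\le r(x)\le1$ on $[0,\lambda_-]$;
- $|r|\le1$ and $|q|\le d/\lambda_-$ on $[0,\lambda_+]$;
- the coefficients of $r$ and of $q$ have total modulus at most $(1+1/\lambda_-)^d$.

We claim that
$$
\mathbb E^*\operatorname{tr}r(B)^2\ \text{ is negligible},\qquad\mathbb E^*\big[(1+L/M)^2\operatorname{tr}(Bq(B)^2)\big]\le CM. \tag{2.16}
$$

In the Poisson process, $L$ is Poisson with mean $M\int_0^1w_0$, and the retained configurations are independent samples from $\mu$. The event $\{L>\theta'M\}\cup\{\|B\|>\lambda_+\}$ has probability at most $2\exp(-\frac12\ln^{10}N)$. Both variables in (2.16) are bounded by $(N(1+L))^{Cd}$, whose second moment is $e^{O(\ln^9N)}$. So this event contributes a negligible amount.

Off this event both variables are polynomially bounded. We may therefore also discard the negligible event in Proposition 2.5. On what remains, the spectrum of $B$ lies in $[\lambda_-,\lambda_+]$, and $\operatorname{tr}(Bq(B)^2)\le4\operatorname{tr}B^{-1}\le CM$. This proves (2.16).

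The statistic $\operatorname{tr}r(B)^2$ is tame, so $\mathbb E_h\operatorname{tr}r(B)^2\le\beta_N^2$ for a negligible $\beta_N>0$. Call $S$ *good* if $L\ge K$ and $\operatorname{tr}r(B)^2\le\beta_N$. Then $\mathbb P_h(S\text{ good})\to1$. Note that goodness depends only on the set $S$, and not on the positions.

For good $S$, the matrix $B$ has no eigenvalue in $[0,\lambda_-/(2d)]$, where $r\ge1/2$. Hence
$$
L\le M,\qquad\|B^{-1}\|\le2d/\lambda_-,\qquad\|B^{-1}-q(B)\|=\|B^{-1}r(B)\|\ \text{ is negligible}. \tag{2.17}
$$

*Step 3: the density of the spacings.* With $\phi_M$ the standard Gaussian density on $\mathbb R^M$, the joint density of $h$ and the retained set is
$$
W_S(h)=\phi_M(h)\prod_{\sigma\in S}w(X_\sigma)\prod_{\tau\notin S}(1-w(X_\tau)).
$$
Fix a good $S$, an ordering $\sigma^1,\dots,\sigma^L$ of it, and signs $\varsigma_i$. Then $x_i=\varsigma_iX_{\sigma^i}$ and the spacings $\xi_i$ are affine functions of $h$. The chosen ordering and signs are the actual ones exactly when $\xi_i>0$ for all $i\le L$.

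For $k\le K$ define
$$
h^k=(2n\rho\epsilon)^{-1}\,VB^{-1}(\varsigma_i1_{i\ge k})_{i\le L}\in\mathbb R^M .
$$
The derivative of $x_i$ in the direction $h^k$ is $1_{i\ge k}$. So this direction changes $\xi_k$ at unit speed and fixes every other spacing.

We may thus write $h=h^0+\sum_{k\le K}\xi_kh^k$, with $h^0$ in the affine space $\{\xi_1=\dots=\xi_K=0\}$. The conditions $\xi_i>0$ for $i>K$ involve only $h^0$. On the event that $S$ is good, $(\xi_k)_{k\le K}$ therefore has the sub-probability density
$$
p(\xi)=\sum\int W_S\Big(h^0+\sum_{k\le K}\xi_kh^k\Big)\,dh^0,\qquad\xi\in[0,\infty)^K. \tag{2.18}
$$
The finite sum runs over good sets, orderings and signs. Constant Jacobians are absorbed in $dh^0$, and the domains of integration do not depend on $\xi$.

Formula (2.18) defines a non-negative $C^2$ function on all of $\mathbb R^K$, so $\sqrt p$ is locally Lipschitz. In the orthant, $p$ vanishes when $\sum\xi_k>M$. Thus $F=(p\,e^{\sum\xi_k})^{1/2}$ is Lipschitz and compactly supported there, and $F^2d\nu=p\,d\xi$.

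Put $U_k=1+\partial_{h^k}\ln W_S$. Differentiate (2.18), noting that $\nabla W_S=0$ wherever $W_S=0$. Cauchy–Schwarz then gives, for all $t\in\mathbb R^K$,
$$
4\int\Big(\sum_kt_k\partial_kF\Big)^2d\nu\le\mathbb E_h\Big[\Big(\sum_kt_kU_k\Big)^2;\ S\text{ good}\Big]. \tag{2.19}
$$
Explicitly,
$$
U_k=-\langle h,h^k\rangle+\Big(1+\sum_{i\ge k}\frac{w'}w(x_i)\Big)+Z_k, \tag{2.20}
$$
where
$$
Z_k=\sum_{i\ge k}\varsigma_i(B^{-1}V^Ty)_i,\qquad y=-\sum_{(\tau,x)\text{ discarded}}\frac{w'(x)}{1-w(x)}\,v_\tau .
$$

*Step 4: bounding the Fisher information.* In this step, $L^2$ refers to $\mathbb P_h$ restricted to good $S$. The first term of (2.20) is negligible in $L^2$, by (2.17) and $n\rho\epsilon\ge e^{cN}$.

By (2.13) and (2.14), the sums $\sum_{\rm retained}|w'/w|$ and $\sum_{\rm discarded}|w'/(1-w)|$ have bounded fourth moments. The second sum dominates $|y|$, and $|Z_k|\le M\|B^{-1}\|\,|y|$. So the restrictions to $\mathcal E^c$ of the other two terms of (2.20) are negligible in $L^2$.

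On $\mathcal E$, the second term equals $\Phi=1+\sum_{i\le L}(w'/w)(x_i)$ for every $k\le K$. In the Poisson process, $\Phi$ has mean $1+\int_0^\infty w'=0$ and variance $\int_0^\infty w'^2/w\le C/M$. By (2.14), $\mathbb E_h\Phi^2\le C/M$.

For every $S$, good or not, put $\chi=q(B)V^Ty$ and $\hat Z_k=\sum_{i\ge k}\varsigma_i\chi_i$. By (2.17), $Z_k-\hat Z_k$ is negligible in $L^2$. We have shown that, uniformly in $k\le K$,
$$
U_k-1_{\mathcal E}\,(\Phi+\hat Z_k)\ \text{ is negligible in }L^2. \tag{2.21}
$$

Consider the non-negative statistics
$$
T_1=\sum_{k\le L}\hat Z_k^2,\qquad T_2=\sum_{k,k'\le L}1\{|x_k-x_{k'}|\le2K/m\}\,(\hat Z_k-\hat Z_{k'})^2 .
$$
They are tame, because the condition $i\ge k$ is the same as $x_i\ge x_k$. We may therefore estimate them in the Poisson process.

There, $y$ is independent of the retained points. It is centred because $\int_{\mathbb R}w'=0$, and its covariance is
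$$
\frac12\int\frac{w'^2}{1-w}\,dx\;\mu(vv^T)\le CM^{-2}I .
$$
By (2.16), $\mathbb E^*[(1+L/M)^2|\chi|^2]\le C/M$.

Given $L$, list the retained points in a uniformly random order. Their configurations, signs and moduli are then all independent. The signs are uniform, and the moduli have density at most $C/M$. In this order, $\chi$ depends only on the configurations and on $y$.

Averaging over the signs removes the cross terms, so
$$
\mathbb E^*T_1\le\mathbb E^*[L|\chi|^2]\le C.
$$
In $T_2$, the term $\chi_i^2$ appears only if both $x_k$ and $x_{k'}$ lie within $2K/m$ of $x_i$. Averaging over the moduli gives, for $M\ge m$,
$$
\mathbb E^*T_2\le C\,\mathbb E^*[(1+L/m)^2|\chi|^2]\le CM/m^2 .
$$
By (2.14), the same bounds hold under $\mathbb E_h$.

By (2.19) and (2.21), the left side of (a) in Theorem 2.1 is at most
$$
C(K\,\mathbb E_h\Phi^2+\mathbb E_hT_1)+o(1)\le C.
$$
In (b) the term $\Phi$ cancels. On $\mathcal E$, for large $N$, indices in the same block satisfy $|x_k-x_{k'}|\le2K/m$. So the left side of (b) is at most
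$$
C(m/K)\,\mathbb E_hT_2+o(1)\le C/m.
$$
Condition (c) follows from (2.15) and $\mathbb P_h(S\text{ good})\to1$.

Theorem 2.1 now shows that the $K$ smallest $|X_\sigma|$ are within $o(1)$ of $(\Gamma_k)_{k\le K}$ in total variation. The sequence $J\in\Omega_N$ was arbitrary, so this holds uniformly on $\Omega_N$. Divide by $2n\rho$, integrate over $J$, and use (2.7) with $t=\epsilon$. This proves (2.4).

The claims about the configurations hold for the couplings $J+\epsilon h$, by (2.17) and Proposition 2.4(ii). They pass to $J$ by (2.7). ∎

## 3. Examples.

We verify Assumptions A for one class of Ising models and compute the effect of replacing $1/(2n\rho)$ by $\delta_N$. We then specialise to mean field and short range spin glasses.

### 3.1. Interactions of bounded order.

In (1.1), let $\mathcal A_N$ consist of $M$ distinct non-empty subsets of $\{1,\dots,N\}$, each of size at most a fixed number $p$. Assume that each site belongs to at most $\Delta\le CM/N$ of them. Let the couplings satisfy A(ii), and let
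$$
E_N=0\qquad\text{or}\qquad1/N\le|E_N|\le N^\alpha,\quad\alpha<1/2. \tag{3.1}
$$

Put $u_\sigma=M^{-1/2}(\sigma_A)_{A\in\mathcal A_N}$. Identify $\sigma$ and $\tau$ if $u_\sigma=u_\tau$. When $E_N=0$, identify them also if $u_\sigma=-u_\tau$. Let $\Sigma_N$ contain one representative of each class.

The classes are cosets of a subgroup of $\{-1,1\}^N$, so they have equal size. The averages in A(i) and in the definition of $\rho$ may therefore be taken over the whole cube. In this section $\mathbb E_\sigma$ denotes that average.

**Proposition 3.1.** *These models satisfy Assumptions A, and hence the conclusions of Theorem 2.2.*

**Proof.** We have $cN\le M\le N^p$, and the functions $\sigma_A$ are orthonormal. Only (2.2) needs an argument.

Let $f(\sigma)=\langle u_\sigma,Qu_\sigma\rangle$, and let $\sigma^{(i)}$ be $\sigma$ with spin $i$ flipped. The vector $d_i=u_{\sigma^{(i)}}-u_\sigma$ is supported on $\{A\ni i\}$. It satisfies $|d_i|^2\le4\Delta/M$ and $\sum_i|d_i|^2\le4p$. Hence
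$$
\sum_i(f(\sigma^{(i)})-f(\sigma))^2\le8\sum_i|d_i|^2\sum_{A\ni i}(Qu_\sigma)_A^2+2\sum_i|d_i|^4\le\frac{Cp\Delta}M\le\frac CN .
$$
A function on the cube for which the left side is everywhere at most $v$ satisfies $\mathbb P_\sigma(|f-\mathbb E_\sigma f|>t)\le2e^{-ct^2/v}$ [BLM, Chapter 5]. This gives (2.2). ∎

### 3.2. The deterministic normalisation.

**Assumption B.** *The couplings are symmetric and have finite fourth moments, $\sum_A\mathbb EJ_A^2=M$, and $E_N^4=o(M)$.*

Put $\kappa_N=M^{-1}\sum_A\operatorname{Var}(J_A^2)$, which lies in $[c,C]$. With $\delta_N$ as in (1.2), let
$$
d_N(K)=d_{TV}\big((D_k/\delta_N)_{k\le K},(\Gamma_k)_{k\le K}\big).
$$

**Theorem 3.2.** *For the models of Section 3.1, under Assumption B, and for every $\theta\in(0,1)$,*
$$
\max_{K\le\theta M}\Big|d_N(K)-\Psi\Big(\frac{\kappa_N(E_N^2-1)^2K}{4M}\Big)\Big|\longrightarrow0, \tag{3.2}
$$
*while $d_N(K)=1$ for $K>M$. In particular:*

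*(i) if $\liminf|E_N^2-1|>0$, then $d_N(K_N)\to0$ if and only if $K_N(1+E_N^4)=o(M)$;*

*(ii) if $E_N^2\to1$, then $d_N(K_N)\to0$ whenever $\limsup K_N/M<1$.*

The proof needs the fluctuations of $\rho$. Put $s^2=|J|^2/M$ and $\omega=(1+E^2)/\sqrt M$, so that $\omega\to0$. The symbols $O_P$ and $o_P$ refer to bounds in probability.

**Proposition 3.3.** *Under the hypotheses of Theorem 3.2,*
$$
\ln\frac\rho{\varphi(E)}=\frac12(E^2-1)(s^2-1)+o_P(\omega).
$$

**Proof.** Call $\mathcal G\subset\mathcal A_N$ *even* if it covers every site an even number of times. A *circuit* is a minimal non-empty even family. Every even family is a disjoint union of circuits, and each circuit has at least three members.

There are at most $M\Delta^{k-2}$ circuits of size $k$. Indeed, after the first member is chosen, each further member can be required to contain the smallest site covered an odd number of times so far. The last member is determined by parity. Consequently, for $0\le x=o(\min(N,\sqrt M))$,
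$$
\sum_{\mathcal G\ne\emptyset\text{ even}}(x/M)^{|\mathcal G|}\le\exp\Big(\sum_{k\ge3}M\Delta^{k-2}(x/M)^k\Big)-1\le\frac{Cx^3}{MN}. \tag{3.3}
$$

Put $j_A=J_A/\sqrt M$ and $Z(z)=\mathbb E_\sigma e^{zY(\sigma)}$. With $z=E+it$,
$$
\rho=\frac1{2\pi}\int_{\mathbb R}e^{\epsilon^2z^2/2-zE}Z(z)\,dt. \tag{3.4}
$$
The fourth moments give $s^2-1=O_P(M^{-1/2})$ and $\sum_Aj_A^4=O_P(1/M)$. They also show that the event $\mathcal B=\{\max_A|J_A|\le M^{1/4}\}$ has probability tending to one.

*The range $|t|\le\ln N$.* On $\mathcal B$, we have $zj_A=o(1)$ uniformly. As in [ALR], write
$$
Z(z)=\hat Z(z)\prod_A\cosh(zj_A),\qquad\hat Z(z)=\sum_{\mathcal G\text{ even}}\prod_{A\in\mathcal G}\tanh(zj_A).
$$
Given the moduli $|J_A|$, the terms of $\hat Z$ are orthogonal, by symmetry. So (3.3) gives
$$
\mathbb E[|\hat Z(z)-1|^2;\mathcal B]\le C|z|^6/(MN).
$$
Also $\prod_A\cosh(zj_A)=\exp(z^2s^2/2+O(|z|^4\sum_Aj_A^4))$.

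With probability tending to one, $|e^{z^2s^2/2-zE}|\le C\varphi(E)e^{-t^2/4}$ for all real $t$. Moreover $|z|^2\le(1+E^2)(1+t^2)$. The contribution of this range to (3.4) is therefore
$$
\frac1{2\pi}\int_{\mathbb R}e^{z^2s^2/2-zE}dt+\varphi(E)\,O_P\Big(\omega^2+\omega\sqrt{(1+E^2)/N}\Big)=\varphi_s(E)+\varphi(E)\,o_P(\omega).
$$

*The range $|t|>\ln N$.* Let $Z_0=\prod_A\cosh(Ej_A)\le e^{E^2s^2/2}$. Put $\tau_A=\mathbb E\tanh^2(Ej_A)$, so that $\tau_A\le CE^2/M$ and $\sum_A\tau_A\le E^2$. Expand $|Z|^2$ over two configurations, and let $\sigma$ be their product. By symmetry of the couplings,
$$
\mathbb E\Big|\frac{Z(z)}{Z_0}\Big|^2=\mathbb E_\sigma\prod_{A:\sigma_A=1}(1+\tau_A)\prod_{A:\sigma_A=-1}\mathbb E\frac{\cos(2tj_A)}{\cosh^2(Ej_A)} . \tag{3.5}
$$
For a large fixed $R$, absolute continuity and the Riemann–Lebesgue lemma give
$$
\mathbb E\frac{1-|\cos(2tj_A)|}{\cosh^2(Ej_A)}\ge\frac14\mathbb E[\sin^2(2tj_A);|J_A|\le R]\ge c\min(t^2/M,1).
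$$
Each factor in the last product of (3.5) thus has modulus at most $(1-\tau_A)e^{-c\min(t^2/M,1)}$.

By (2.5), there are at least $M/4$ such factors, outside a set of $\sigma$ of measure $2e^{-cN}$. By (3.3), $\mathbb E_\sigma\prod_A(1+\tau_A\sigma_A)\le C$. So (3.5) is at most
$$
Ce^{-c\min(t^2,M)}+2e^{E^2-cN}\le Ce^{-c\min(t^2,N)}.
$$
This range therefore contributes $\varphi(E)\,O_P(e^{-c\ln^2N}+e^{-cN}/\epsilon)$ to (3.4).

We conclude that $\rho=\varphi_s(E)+\varphi(E)\,o_P(\omega)$. The proposition follows from
$$
\ln\frac{\varphi_s(E)}{\varphi(E)}=\frac12(E^2-1)(s^2-1)+O\big((1+E^2)(s^2-1)^2\big).\qquad∎
$$

**Proof of Theorem 3.2.** Put $U=\ln(\rho/\varphi(E))$, and note that $\delta_N=1/(2n\varphi(E))$. The ratios $(\Gamma_k/\Gamma_K)_{k<K}$ are independent of $(\Gamma_K,U)$. With $G_K=\sqrt K\ln(\Gamma_K/K)$, Theorem 2.2 therefore gives
$$
d_N(K)=d_{TV}(G_K-\sqrt KU,\ G_K)+o(1),
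$$
uniformly in $K\le\theta M$. Here $G_K$ and $U$ are independent.

Take any sequence $K\le\theta M$, and let $t_N$ be the argument of $\Psi$ in (3.2). Passing to a subsequence, we may assume that $t_N\to t\in[0,\infty]$, and that $K$ is constant or tends to infinity.

The variable $\sqrt{M/\kappa_N}\,(s^2-1)$ is asymptotically standard normal, and $\sqrt K\omega\le C(1+\sqrt{t_N})$. By Proposition 3.3, if $t<\infty$, then $\sqrt KU$ converges in law to a centred normal variable of variance $t$. If $t=\infty$, then $|\sqrt KU|\to\infty$ in probability.

If $K$ is constant, then $t=0$, and the distance tends to zero by continuity of translations in $L^1$. If $K\to\infty$, then $G_K$ converges in total variation to a standard normal variable, by Stirling's formula and Scheffé's lemma. Convolution with a normal law turns weak convergence into convergence in total variation. So the distance tends to $\Psi(t)$ when $t<\infty$. When $t=\infty$, it tends to $1=\Psi(\infty)$, because $G_K$ is tight. This proves (3.2).

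The case $K>M$ follows from the singularity statement of Theorem 2.2. Claims (i) and (ii) follow because $d_N(K)$ is non-decreasing in $K$, and $\Psi$ is continuous on $[0,\infty]$ and vanishes only at zero. ∎

### 3.3. $p$-spin Sherrington–Kirkpatrick models.

Let $\mathcal A_N$ consist of all sets of size $p\ge1$. Then $M=\binom Np$ and $\Delta=pM/N$. For i.i.d. couplings satisfying A(ii), of any mean, Theorem 2.2 applies at all energies (3.1). The number of levels that are Poissonian up to scale is thus $N^p/p!$, to leading order.

If the couplings are also symmetric, with variance one and finite fourth moment, Theorem 3.2 applies. It covers all energies (3.1) when $p\ge2$, and those with $E_N=o(N^{1/4})$ when $p=1$.

For example, take the Gaussian SK model at a fixed energy $E$, with $K/M\to\theta<1$. Then
$$
d_N(K)\to\Psi\big(\theta(E^2-1)^2/2\big).
$$
At $E_N=N^\alpha$ with $0<\alpha<1/2$, we have $d_N(K)\to0$ if and only if $K=o(N^{2-4\alpha})$.

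### 3.4. Short range spin glasses.

Let the sites form a $d$-dimensional torus of volume $N$, and let $\mathcal A_N$ consist of all translates of finitely many fixed non-empty finite sets. Let the law of $J_A$ depend only on the translation class of $A$ and satisfy A(ii). The deterministic weights of [BK1] can be absorbed into these laws.

Here $\Delta$ is bounded and $M$ is proportional to $N$. For the Edwards–Anderson model, $M=dN$. Theorem 2.2 applies at all energies (3.1). For symmetric couplings with finite fourth moments and $\sum_A\mathbb EJ_A^2=M$, Theorem 3.2 applies at those energies (3.1) with $E_N=o(N^{1/4})$.
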